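# Client Drift Destabilizes Spurious Minima of Overparameterized Neural Networks: FedAvg with Small Steps and Locally Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAvg is known to reach (almost) zero training loss on a network with one layer of width $N$, the total number of samples, if a special initialization keeps the features of that layer at full rank. Elsewhere in parameter space the loss can have spurious local minima at every width, and gradient descent can converge to them. We show that local updates make such points unstable.

We consider pyramidal networks with squared loss and an analytic activation with positive derivative. Each client holds linearly independent inputs, and nothing relates the data of different clients. All clients take $r\ge2$ full-batch local steps of size $\eta$, with $r\eta$ small. Fix a compact set of parameters on which the layers above the second have full rank. We prove that, from almost every initialization, any limit of FedAvg in this set has exactly zero training loss. For FedProx it suffices that the iterates stay in the set. The statement fails for $r=1$ at every width $\ge N$, and it fails at width $N-1$ for every $r$.

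This theorem does not assert that FedAvg converges, so we also prove an unconditional separation. Near a class of low-loss spurious minima of two-layer networks, centralized gradient descent is trapped from every starting point, while FedAvg escapes with high probability and then converges linearly to zero loss.

## 1 Introduction

In Federated Learning (FL), clients train a common model without pooling their data. The standard method is FedAvg (McMahan et al., 2017), which alternates local gradient steps with averaging. When the clients hold different data, their local models drift apart. Convergence analyses usually treat this drift as an error to be bounded or corrected.

Song et al. (2023) proposed to deal with heterogeneity through the model and leave the algorithm alone. They proved that FedAvg reaches (almost) zero loss on a network with one layer of width $N$ followed by layers of nonincreasing width. Their proof needs a special initialization, with a small second layer and very large upper layers. It keeps the $N\times n_1$ feature matrix $F_1$ of the wide layer close to its initial value, and hence at full rank. The guarantee therefore comes from the width and the initialization together.

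We ask what the width achieves by itself: *if the features are free to move and lose rank, can FedAvg settle at a point of positive loss?* For centralized gradient descent (GD) the answer is yes, however wide the network is. One would expect FedAvg to inherit this failure. We show that, under the conditions below, client drift prevents it. Our contributions are as follows.

- **No spurious limits (Theorem 1).** Suppose the activation is analytic with positive derivative, and each client's own inputs are linearly independent. Fix a compact parameter region on which layers $3,\dots,L$ have full rank. For $r\ge2$ full-batch local steps and small $r\eta$, every fixed point of FedAvg in the region with positive loss is linearly unstable. So, from almost every initialization, a limit in the region has zero loss. Nothing is assumed about the rank of $F_1$. For FedProx, almost every trajectory that stays in the region converges to zero loss (Corollary 1).
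- **Escape to zero loss (Theorem 2).** We consider two-layer networks near low-loss spurious minima obtained by splitting a neuron unevenly. There is a ball of initializations on which GD always fails. On the same ball, FedAvg converges to zero loss with probability at least $1-e^{-1/(r\eta)}$.
- **Sharpness (Proposition 2).** One example shows that neither $r\ge2$ nor width $N$ can be relaxed.

Theorem 1 is not a global convergence theorem. We do not exclude trajectories that leave the region or, for FedAvg, bounded trajectories that fail to converge. We also do not treat stochastic local gradients.

**Related Work: Federated Learning.** Huang et al. (2021), Deng et al. (2022), Song et al. (2023) and Jian and Liu (2025) prove convergence of FedAvg on wide networks. All of them keep the network near its initialization, where GD succeeds too. Collins et al. (2022) show that local updates recover a shared linear representation that GD misses. Vlaski et al. (2020) study escape from strict saddles in FL; the points that concern us include true local minima. The second-order expansion of local training is known (Nichol et al., 2018). Lim et al. (2025) use it to show that FedAvg increases the dispersion of client gradients, which they find harmful. We show that the same term destabilizes spurious minima.

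**Overparameterized Neural Networks.** Critical points of pyramidal networks are global minima when $F_1$ and the upper layers have full rank (Nguyen and Hein, 2017; Nguyen and Mondelli, 2020). Without the condition on $F_1$, spurious local minima exist at arbitrary width (Ding et al., 2019; Petzka and Sminchisescu, 2021). The basic construction, by duplicating a neuron, is due to Fukumizu and Amari (2000). Moving along a null vector of $F_1$ is a classical way to build nonincreasing paths out of such minima (Poston et al., 1991; Venturi et al., 2019), but the gradient gives no push along these paths.

Chizat and Bach (2018) prove, for infinitely wide shallow networks, that gradient flow can converge only to a global minimizer; see also Petit et al. (2026). Theorem 1 has the same conditional form at width exactly $N$, where the statement for GD is false. Unlike Liang et al. (2018), we change neither the network nor the loss. We pass from instability to almost sure avoidance as in Lee et al. (2019).

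## 2 Problem Setup

Client $k\in[K]$ holds inputs $X_k\in\mathbb R^{N_k\times d}$ and labels $Y_k\in\mathbb R^{N_k\times n_L}$. Let $N=\sum_kN_k$ and $p_k=N_k/N$, and let $X,Y$ be the stacked data. The network has $L\ge2$ layers with weights $W_l\in\mathbb R^{n_{l-1}\times n_l}$, where $n_0=d$. We collect the weights in $\theta\in\mathbb R^D$ and set

$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\quad(1\le l<L),\qquad F_L=F_{L-1}W_L.$$

Write $f=\mathrm{vec}(F_L)$ and $y=\mathrm{vec}(Y)$. The residual is $e=f-y$, and $J$ is the Jacobian of $f$. A subscript $k$ selects the samples of client $k$. The local and global losses are

$$\Phi_k=\frac{\|e_k\|^2}{2N_k},\qquad \Phi=\sum_kp_k\Phi_k=\frac{\|e\|^2}{2N}.$$

Let $g_k=\nabla\Phi_k$. The analysis rests on the function

$$\Psi(\theta)=\sum_kp_k\|g_k(\theta)\|^2 .$$

At a critical point of $\Phi$, it is the variance of the client gradients.

The letters $c,C$ and the symbol $O(\cdot)$ denote positive constants that may depend on the data, the network and the compact set under discussion. They never depend on $r$ or $\eta$. "Almost every" refers to Lebesgue measure.

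## 3 The FedAvg Algorithm

**Algorithm 1 (FedAvg with full-batch local steps).** In round $t=0,1,\dots$:

1. Every client sets $\theta_{k,0}=\theta^t$.
2. For $v=0,\dots,r-1$, it computes $\theta_{k,v+1}=\theta_{k,v}-\eta\,g_k(\theta_{k,v})$.
3. The server sets $\theta^{t+1}=\sum_kp_k\theta_{k,r}$.

We write $\theta^{t+1}=G(\theta^t)$ and $\tau=r\eta$. For $r=1$ this is centralized GD on $\Phi$.

FedProx (Li et al., 2020), with exact local solves, replaces $\theta_{k,r}$ by the minimizer of $\Phi_k(\cdot)+\|\cdot-\theta^t\|^2/(2\tau)$. We use $G$ for its round map too.

## 4 Convergence Analysis

**Assumption 1.** The widths satisfy $n_1\ge N$ and $n_2\ge\dots\ge n_L$.

**Assumption 2.** The activation $\sigma$ is real analytic and $\sigma'>0$.

**Assumption 3.** For each $k$, the rows of $X_k$ are linearly independent.

**Remark 1.** Assumption 1 is the architecture of Song et al. (2023). Assumption 2 covers tanh, sigmoid, softplus and Gaussian-smoothed leaky ReLU.

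**Remark 2.** Assumption 3 concerns each client separately. It holds almost surely if $N_k\le d$ and $X_k$ has a density, and $N$ may be arbitrarily larger than $d$. For instance, 60,000 MNIST images spread over 100 clients give $N_k=600$ and $d=784$. Any set of nonzero inputs can be split into shards that satisfy the assumption, so a large client can run its shards as separate clients and upload their average.

For $R\ge1$ define

$$B_R=\{\theta:\ \|\theta\|\le R,\ \ \sigma_{\min}(W_l)\ge1/R\ \text{ for }3\le l\le L\}.$$

For two-layer networks this is just a ball. The analysis has four steps.

**[Step 1]** We expand one round of FedAvg. It descends $\Phi$ and, at the next order, ascends $\Psi$ (Lemma 1).

**[Step 2]** At a nearly critical point of positive loss, we find a direction along which $\Phi$ is nearly flat and $\Psi$ is strictly convex (Lemma 2).

**[Step 3]** We exclude fixed points whose loss is positive but too small for Step 2 to be useful (Lemma 3).

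**[Step 4]** We conclude that all spurious fixed points in $B_R$ are unstable (Proposition 1) and are almost surely avoided (Theorem 1).

**Lemma 1.** *Let Assumption 2 hold. Put $\kappa=(r-1)/(2r)$ for FedAvg and $\kappa=1$ for FedProx. On any bounded set, for small $\tau$,*

$$G(\theta)=\theta-\tau\nabla\Phi(\theta)+\tfrac{\kappa}{2}\tau^2\nabla\Psi(\theta)+O(\tau^3),\tag{1}$$

*and the derivative of the remainder is also $O(\tau^3)$. Moreover, for some $\tilde e$ with $\|\tilde e-e\|\le C\tau\|e\|$,*

$$G(\theta)-\theta=-\tfrac{\tau}{N}J(\theta)^\top\tilde e+O(\tau^2\|e\|^2)=-\tau\nabla\Phi(\theta)+O(\tau^2\|e\|).\tag{2}$$

The next lemma is the only place where the width is used.

**Lemma 2.** *Let Assumptions 1–3 hold. Let $\theta\in B_R$ have $e\ne0$, and put $\zeta=\|\nabla\Phi(\theta)\|/\|e\|$. There is a unit vector $v$ with*

$$|v^\top\nabla^2\Phi(\theta)v|\le C\zeta^2,\qquad v^\top\nabla^2\Psi(\theta)v\ge c\|e\|^2-C\zeta.$$

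The reason is easiest to see at a critical point. Positive loss forces $F_1$ to have rank less than $N$, and since $n_1\ge N$ it then has a null vector. Moving $W_2$ along that vector changes no prediction. It does change the clients' first-layer gradients, and it changes them affinely, so $\Psi$ is a strictly convex quadratic along the line.

**Lemma 3.** *Let Assumption 2 hold. For every $R$ there is $\delta_0>0$ such that, for all small $\tau$, the map $G$ has no fixed point with $\|\theta\|\le R$ and $0<\|e\|\le\delta_0$.*

The lemmas are proved in Appendix A.1.

**Proposition 1.** *Let Assumptions 1–3 hold and fix $R$. There are $\tau_0,c>0$ such that the following holds for $\tau\le\tau_0$, both for FedAvg with any $r\ge2$ and for FedProx. At every fixed point $\theta\in B_R$ with $\Phi(\theta)>0$, the Jacobian $DG(\theta)$ has an eigenvalue of modulus at least $1+c\tau^2$.*

*Proof.* At a fixed point, (2) gives $\zeta\le C\tau$, and Lemma 3 gives $\|e\|>\delta_0$. Consider the symmetric matrix

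$$M=I-\tau\nabla^2\Phi+\tfrac\kappa2\tau^2\nabla^2\Psi .$$

Since $\kappa\ge1/4$, Lemma 2 yields $\lambda_{\max}(M)\ge1+c\tau^2\delta_0^2-C\tau^3$.

By (1), $DG=M+E$ with $\|E\|\le C\tau^3$. By the Bauer–Fike theorem, for $0\le t\le1$ the eigenvalues of $M+tE$ lie in the union of the discs of radius $\|E\|$ around those of $M$. By continuity in $t$, each connected component of this union contains an eigenvalue of $DG$. A component has diameter at most $2D\|E\|$. So $DG$ has an eigenvalue within $O(\tau^3)$ of $\lambda_{\max}(M)$, and the claim follows for small $\tau$. ∎

We now state the main result, which is proved in Appendix A.2.

**Theorem 1.** *Let Assumptions 1–3 hold, with arbitrary labels, and fix $R$. There is $\tau_0>0$ such that for every $r\ge2$, every $0<\eta\le\tau_0/r$ and almost every $\theta^0\in\mathbb R^D$:*

$$\text{if the FedAvg iterates converge to some }\theta^*\in B_R,\text{ then }\Phi(\theta^*)=0 .$$

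*For almost every $Y$, one can choose $\tau_0$ and $c>0$ so that these convergent trajectories also satisfy $\Phi(\theta^{t+1})\le(1-c\,r\eta)\Phi(\theta^t)$ for all large $t$.*

**Corollary 1.** *Let Assumptions 1–3 hold and fix $R$. For every small enough $\tau$ and almost every $\theta^0\in B_R$, the FedProx iterates either leave $B_R$ or converge to a point of zero loss.*

**Remark 3.** The assumptions allow two clients to give different labels to the same input. Zero loss is then impossible, so the alternatives in Theorem 1 and Corollary 1 cannot simply be dropped. The constant $\tau_0$ is not explicit, because $\delta_0$ is not.

## 5 Escape from Spurious Minima

Instability alone does not show that the loss improves. In this section we follow FedAvg from a spurious minimum all the way to zero loss.

Take $L=2$ and scalar outputs. Write $\psi(w)=\sigma(Xw)\in\mathbb R^N$, so that $f(\theta)=\sum_ja_j\psi(w_j)$. For $u\in\mathbb R^N$ let $\varphi_u(w)=\langle u,\psi(w)\rangle$.

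**Definition 1 (fold).** A network $\theta^\circ=(a_j^\circ,w_j^\circ)_{j\le q}$ of width $q$ is a *fold* with unit normal $\nu\in\mathbb R^N$ if:

1. the vectors $\psi(w_j^\circ)$ are linearly independent;
2. the kernel of $J(\theta^\circ)^\top$ is spanned by $\nu$;
3. $a_j^\circ\nabla^2\varphi_\nu(w_j^\circ)\succ0$ for every $j$.

For labels $y=f(\theta^\circ)-\varepsilon\nu$ with $\varepsilon>0$, a fold is a nondegenerate local minimum of loss $\Phi^\circ=\varepsilon^2/(2N)$; see (6).

Now widen the network to $m>q$ neurons by replacing neuron 1 with $\ell=m-q+1$ copies. Index the copies by a set $\mathcal I\ni1$, and put $\mathcal I'=\mathcal I\setminus\{1\}$ and $A=a_1^\circ$. The *plateau* $P$ is the affine space on which $w_j=w_1^\circ$ for $j\in \mathcal I$, $\sum_{j\in \mathcal I}a_j=A$, and the other neurons are as in $\theta^\circ$. Every point of $P$ is critical, with loss $\Phi^\circ$.

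Call a point of $P$ *lopsided* if $a_1/A>0$ and $a_j/A>1/\ell$ for all $j\in \mathcal I'$. With one extra neuron this covers, up to relabeling, every uneven split into two weights of the same sign.

**Theorem 2.** *Let Assumptions 2 and 3 hold, let $\theta^\circ$ be a fold, and let $m>q$. There is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)$ and every lopsided $\theta^\dagger\in P$, there are a ball $U$ centered at $\theta^\dagger$ and constants $\tau_0,c,C>0$ such that, for $\tau=r\eta\le\tau_0$:*

*(a) If $r=1$, then $\Phi(\theta^t)\to\Phi^\circ>0$ for every $\theta^0\in U$.*

*(b) If $r\ge2$ and $\theta^0$ is uniform on $U$, then with probability at least $1-e^{-1/\tau}$ the iterates converge and*

$$\Phi(\theta^t)\le(1-c\tau)^{\,t-C/\tau^2}\,\Phi^\circ\qquad\text{for all }t\ge C/\tau^2 .$$

Drift makes the split more and more uneven until the smallest weight changes sign. Beyond that point the plateau consists of saddles, and the trajectory falls off it. The proof is in Appendix B.

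**Proposition 2.** *For every $N\ge2$ there are data and an activation satisfying Assumptions 2 and 3, with $\sigma(0)=0$, $\sigma'\in[1/4,3/4]$ and $\sigma''$ bounded, such that the following hold for two-layer networks.*

*(a) At width $N-1$, zero loss is attainable. Yet for every $r\ge1$ and all small $\tau$, FedAvg converges to a point of positive loss from an open set of initializations.*

*(b) At every width $m\ge N$ there are labels to which Theorem 2 applies. In particular, Theorem 1 fails for $r=1$ at every such width.*

# Appendix

## A Proof of Main Result

### A.1 Proof of Lemmas

**Proof of Lemma 1.** Let $\theta$ range over a ball. For small $\tau$, all local iterates stay within distance 1 of this ball, where the derivatives of $\Phi_k$ are bounded, and no local step increases $\Phi_k$.

In this paragraph, errors are measured in the $C^1$ norm as functions of $\theta$. The Jacobian of $\theta_{k,v}$ is a product of $v\le r$ matrices $I+O(\eta)$, so $\theta_{k,v}=\theta+O(\tau)$. Substituting this into

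$$\theta_{k,v}=\theta-\eta\sum_{i<v}g_k(\theta_{k,i})$$

gives $\theta_{k,v}=\theta-v\eta g_k(\theta)+O(\tau^2)$. Substituting once more gives

$$\theta_{k,r}=\theta-\tau g_k+\eta^2\tbinom r2\nabla^2\Phi_k\,g_k+O(\tau^3).$$

Now average over $k$. Since $\eta^2\binom r2=\kappa\tau^2$ and $\nabla\Psi=2\sum_kp_k\nabla^2\Phi_k\,g_k$, we obtain (1).

Because $\Phi_k$ does not increase, $\|g_k(\theta_{k,v})\|\le C\|e\|$, and so $\|\theta_{k,v}-\theta\|\le C\tau\|e\|$. We have

$$G(\theta)-\theta=-\frac\eta N\sum_k\sum_{v<r}J_k(\theta_{k,v})^\top e_k(\theta_{k,v}).$$

Replacing $J_k(\theta_{k,v})$ by $J_k(\theta)$ costs $O(\tau^2\|e\|^2)$. This proves (2) with $\tilde e_k=\frac1r\sum_{v<r}e_k(\theta_{k,v})$.

For FedProx, any local solution $\theta_k$ satisfies $\Phi_k(\theta_k)\le\Phi_k(\theta)$ and $\|\theta_k-\theta\|^2\le2\tau\Phi_k(\theta)<1$. The local objective is strongly convex on the unit ball around $\theta$. So $\theta_k$ is unique, solves $\theta_k=\theta-\tau g_k(\theta_k)$, and is analytic in $\theta$ with Jacobian $I+O(\tau)$. The same two substitutions give (1) with $\kappa=1$, and (2) holds with $\tilde e_k=e_k(\theta_k)$. ∎

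We record two consequences. On bounded sets, Taylor's theorem and (2) give

$$\Phi(G(\theta))\le\Phi(\theta)-\tfrac34\tau\|\nabla\Phi\|^2+C\tau^3\|e\|^2 .\tag{3}$$

At points where $\|J^\top e\|\ge c'\|e\|$, and for $\tau$ small depending on $c'$, it follows that

$$\|G(\theta)-\theta\|\le2\tau\|\nabla\Phi\|,\qquad\Phi(G(\theta))\le\Phi(\theta)-\tfrac\tau2\|\nabla\Phi\|^2\le\Big(1-\frac{c'^2\tau}N\Big)\Phi(\theta).\tag{4}$$

**Proof of Lemma 2.** All preactivations are bounded on $B_R$, so the relevant values of $\sigma'$ are at least some $\gamma>0$.

Let $Z=F_1W_2$ and $\Delta=N\,\partial\Phi/\partial Z\in\mathbb R^{N\times n_2}$. Written as a column, row $i$ of $\Delta$ is the residual of sample $i$ multiplied by

$$\Sigma_{2,i}W_3\Sigma_{3,i}\cdots\Sigma_{L-1,i}W_L .$$

Here each $\Sigma_{l,i}$ is diagonal with values of $\sigma'$ as entries, and the product is empty for $L=2$. As in Nguyen and Mondelli (2020), the pyramidal shape gives $\|\Delta\|_F\ge(\gamma/R)^{L-2}\|e\|$. By the chain rule,

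$$\nabla_{W_2}\Phi=\tfrac1NF_1^\top\Delta,\qquad\nabla_{W_1}\Phi_k=\tfrac1{N_k}X_k^\top\big(\sigma'(X_kW_1)\circ(\Delta_kW_2^\top)\big),\tag{5}$$

where $\circ$ is the entrywise product.

Choose a unit vector $b\in\mathbb R^{n_2}$ such that $u=\Delta b$ satisfies $\|u\|\ge\|\Delta\|_F/\sqrt{n_2}\ge c\|e\|$. By (5),

$$\|F_1^\top u\|\le N\|\nabla\Phi\|\le C\zeta\|u\|.$$

If $n_1=N$, this bounds the smallest singular value of the square matrix $F_1$ by $C\zeta$. If $n_1>N$, then $F_1$ has a nontrivial kernel. In both cases there is a unit vector $z\in\mathbb R^{n_1}$ with $\|F_1z\|\le C\zeta$.

Let $v$ have $W_2$-component $zb^\top$ and all other components zero. Along the line $\theta+sv$ we have $Z(s)=Z+s(F_1z)b^\top$. The loss depends on $s$ only through $Z(s)$, which proves the first bound.

For the second bound, let dots denote derivatives in $s$ at $s=0$, and note that $\zeta\le C$. The matrix $\Delta_k$ and the blocks of $g_k$ for $W_2,\dots,W_L$ depend on $s$ only through $Z(s)$. Their first and second derivatives are therefore $O(\zeta)$. Since $W_2$ is affine in $s$, (5) shows that $\ddot g_k=O(\zeta)$, and that the $W_1$-block of $\dot g_k$ is

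$$\tfrac1{N_k}X_k^\top\big(\sigma'(X_kW_1)\circ(u_kz^\top)\big)+O(\zeta).$$

By Assumption 3, $X_k^\top$ is injective. So the leading term has norm at least $c\gamma\|u_kz^\top\|_F=c\gamma\|u_k\|$. Hence

$$v^\top\nabla^2\Psi\,v=2\sum_kp_k\big(\|\dot g_k\|^2+\langle g_k,\ddot g_k\rangle\big)\ge c\|u\|^2-C\zeta,$$

and $\|u\|\ge c\|e\|$ finishes the proof. ∎

**Proof of Lemma 3.** We use two standard facts (Hironaka, 1973; Bierstone and Milman, 1988). First, projections of compact semianalytic sets are subanalytic, and subanalytic sets are closed under finite intersections and complements. Second, the curve selection lemma: if $\theta^*$ lies in the closure of a subanalytic set $\mathcal A$, there is an analytic curve with $\theta(0)=\theta^*$ and $\theta(t)\in\mathcal A$ for small $t>0$. The argument adapts the usual proof of the Bochnak–Łojasiewicz inequality.

Let $\mathcal A$ be the set of $\theta$ with $\|\theta\|\le R$ and $e\neq0$ for which no vector $\xi$ satisfies

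$$\|\xi\|\le1,\qquad\|J\xi-e\|\le\|e\|/2 .$$

This set is subanalytic. We claim that $\|e\|>\delta_0$ on $\mathcal A$ for some $\delta_0>0$.

Otherwise the closure of $\mathcal A$ contains a point $\theta^*$ with $e(\theta^*)=0$. Along a selected curve, $e(\theta(t))=t^ne_0+O(t^{n+1})$ with $n\ge1$ and $e_0\ne0$. Then $\xi=t\theta'(t)/n$ tends to zero, and $J(\theta(t))\xi=t^ne_0+O(t^{n+1})$. This contradicts $\theta(t)\in\mathcal A$ for small $t$.

Now suppose $\theta$ is a fixed point with $\|\theta\|\le R$ and $0<\|e\|\le\delta_0$. Then a vector $\xi$ as above exists, and (2) gives $\|J^\top\tilde e\|\le C\tau\|e\|^2$. Therefore

$$C\tau\|e\|^2\ge\langle\tilde e,J\xi\rangle\ge\tfrac12\|e\|^2-C\tau\|e\|^2,$$

which is impossible for small $\tau$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

We use the center-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Suppose a $C^1$ local diffeomorphism has a fixed point at which its Jacobian has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood $V$ such that the points whose forward orbits stay in $V$ lie in a $C^1$ submanifold of positive codimension.

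**Proof of Theorem 1.** A limit of the iterates is a fixed point of $G$. On $B_R$ the matrix $DG=I+O(\tau)$ is invertible. By Proposition 1, every fixed point in $B_R$ with positive loss has a neighborhood as above. Countably many of these neighborhoods cover all such fixed points. Let $\mathcal N$ be the union of the corresponding submanifolds, which is a null set.

An orbit converging to one of these fixed points eventually stays in one of the neighborhoods. Its starting point therefore lies in $\bigcup_tG^{-t}(\mathcal N)$.

The map $G$ is analytic on $\mathbb R^D$ and $\det DG\not\equiv0$. So $G$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. This proves the first claim.

By Sard's theorem, almost every $y$ is a regular value of $f$. For such $y$, compactness gives $c',\delta'>0$ such that $\|J^\top e\|\ge c'\|e\|$ whenever $\|\theta\|\le R+1$ and $\|e\|\le\delta'$. The rate follows from (4). ∎

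**Proof of Corollary 1.** Let $\theta_k$ denote the local solutions, and define

$$\tilde\Phi(\theta)=\sum_kp_k\Big(\Phi_k(\theta_k)+\frac{\|\theta_k-\theta\|^2}{2\tau}\Big).$$

This function is analytic near $B_R$, and $\nabla\tilde\Phi(\theta)=(\theta-G(\theta))/\tau$. Using the same points $\theta_k$ as candidates in the local problems at $G(\theta)$ gives

$$\tilde\Phi(\theta)-\tilde\Phi(G(\theta))\ge\frac{\|\theta-G(\theta)\|^2}{2\tau}=\tfrac12\|\nabla\tilde\Phi(\theta)\|\,\|\theta-G(\theta)\| .$$

A sequence in a compact set converges if it satisfies this descent condition for a function analytic near that set (Absil et al., 2005). So every orbit that stays in $B_R$ converges.

Since $G$ is a local diffeomorphism near $B_R$, the argument for Theorem 1 shows that the limit has zero loss for almost every starting point. ∎

## B Proof of Theorem 2 and Proposition 2

Negating all output weights, $y$ and $\nu$ preserves the dynamics, so we may assume $A>0$. Write $f^\circ=f(\theta^\circ)$. Let $\pi$ be the orthogonal projection onto $P$, and put $\operatorname{dist}(\theta)=\|\theta-\pi(\theta)\|$. Define the linear functions

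$$s_j=a_j-\frac1\ell\sum_{i\in \mathcal I}a_i\quad(j\in \mathcal I'),\qquad s=\sum_{j\in \mathcal I'}s_j .$$

They are unchanged by $\pi$. On $P$ we have $a_j=A/\ell+s_j$ for $j\in\mathcal I'$, and $a_1=A/\ell-s$.

### B.1 The Landscape Near the Plateau

By Definition 1, $\varphi_\nu$ and its gradient vanish at every $w_j^\circ$. So at $\theta^\circ$, and at every point of $P$, the Hessian is given by

$$N\,\xi^\top\nabla^2\Phi\,\xi=\|J\xi\|^2+\varepsilon\sum_ja_j\,\xi_{w_j}^\top\nabla^2\varphi_\nu(w_j)\,\xi_{w_j}.\tag{6}$$

At $\theta^\circ$ this form is positive definite. At a lopsided point it is positive semidefinite, and its kernel is the tangent space of $P$. The change from minima to saddles along $P$ was found by Fukumizu and Amari (2000). We need a uniform version of it.

**Lemma 4.** *For each $\varepsilon>0$ there is $\mu>0$ such that the following holds at every point of $P$ with all $s_j\ge0$ and $s\ge A$. The Hessian of $\Phi$ has exactly $d$ negative eigenvalues, and they are all at most $-\mu$.*

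*Proof.* The form (6) is nonnegative on the subspace $\xi_{w_1}=0$, which has codimension $d$. So there are at most $d$ negative eigenvalues.

For $z\in\mathbb R^d$, take $\xi_{w_1}=(A-a_1)z$ and $\xi_{w_j}=-a_1z$ for $j\in \mathcal I'$, with all other components zero. Then $J\xi=0$, and (6) equals

$$\varepsilon A\,a_1(A-a_1)\,z^\top\nabla^2\varphi_\nu(w_1^\circ)z .$$

We have $a_1\le-A/2$ and $\|\xi\|^2\le\ell(A-a_1)^2\|z\|^2$. The min–max principle gives the claim with $\mu=\varepsilon A\,\lambda_{\min}(\nabla^2\varphi_\nu(w_1^\circ))/(3\ell N)$. ∎

The next lemma controls the Jacobian along the whole unbounded plateau.

**Lemma 5.** *There are $\rho_0\in(0,1)$ and $\varepsilon_1>0$ with the following property. Let $0\le\varepsilon\le\varepsilon_1$. Suppose that $\operatorname{dist}(\theta_n)\le\rho_0$, $\|u_n\|=1$, $|t_n|\le\varepsilon_1$, and*

$$J(\theta_n)^\top u_n\to0,\qquad f(\theta_n)-t_nu_n\to f^\circ-\varepsilon\nu .$$

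*Then $\operatorname{dist}(\theta_n)\to0$ and $|t_n|\to\varepsilon$.*

*Proof.* For a network $\vartheta$ of width $q$, a unit vector $u$ and $t\in\mathbb R$, define

$$\Xi(\vartheta,u,t)=\big(J(\vartheta)^\top u,\ f(\vartheta)-tu\big).$$

Suppose its derivative at $(\theta^\circ,\nu,0)$ annihilates $(\xi,\dot u,\dot t)$, where $\dot u\perp\nu$. Then

$$\nabla^2\langle\nu,f\rangle\,\xi+J^\top\dot u=0,\qquad J\xi=\dot t\,\nu .$$

Since $\nu$ is orthogonal to the range of $J$, we get $\dot t=0$ and $J\xi=0$. Pair the first equation with $\xi$. Condition 3 of Definition 1 then gives $\xi_{w_j}=0$ for all $j$. Condition 1 gives $\xi=0$, and condition 2 gives $\dot u=0$. Thus $\Xi$ is injective on a neighborhood of $(\theta^\circ,\nu,0)$.

It suffices to prove the conclusion along a further subsequence of any subsequence. So we may assume that the same copy $i\in \mathcal I$ has the largest $|a_i|$ for all $n$. We may also assume that $u_n\to u$, that $t_n\to t$, and that all the $w_j$ converge.

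Let $\vartheta_n$ be obtained by merging the copies into one neuron, with input weight $w_i$ and output weight $\sum_{j\in \mathcal I}a_j$. It is within $O(\rho_0)$ of $\theta^\circ$, and we may assume $\vartheta_n\to\vartheta$. The columns of $J(\vartheta_n)$ are columns of $J(\theta_n)$ multiplied by factors of modulus at most $\ell$. Hence $J(\vartheta)^\top u=0$. After possibly negating $(u_n,t_n)$, condition 2 gives $u=\nu+O(\rho_0)$.

For small $\rho_0$ and large $n$, the functions $\varphi_u$ and $\varphi_{u_n}$ are therefore uniformly strongly convex on the ball of radius $\rho_0$ around $w_1^\circ$. The limit of $w_i$ is a critical point of $\varphi_u$ with value zero. The limit of every other copy is a zero of $\varphi_u$. So all copies have the same limit.

Strong convexity and $|a_j|\le|a_i|$ also give, for $j\in \mathcal I$,

$$|a_j|\,\|w_j-w_i\|\le C\big(\|a_j\nabla\varphi_{u_n}(w_j)\|+\|a_i\nabla\varphi_{u_n}(w_i)\|\big)\to0 .$$

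Hence $f(\theta_n)-f(\vartheta_n)\to0$, and so $\Xi(\vartheta,u,t)=\Xi(\theta^\circ,\nu,\varepsilon)$. If $\rho_0$ and $\varepsilon_1$ are small, injectivity gives $\vartheta=\theta^\circ$ and $t=\varepsilon$. ∎

Arguing by contradiction with $\varepsilon=t_n=0$ yields a constant $c_0>0$, independent of $\varepsilon$, such that

$$\|J^\top u\|\ge c_0\|u\|\ \text{ for all }u,\quad\text{if }\rho_0/2\le\operatorname{dist}\le\rho_0\text{ and }\|f-f^\circ\|\le c_0 .\tag{7}$$

Set $\varepsilon_0=\min(\varepsilon_1/2,\ c_0/2,\ c_0\rho_0/12)$ and fix $\varepsilon\in(0,\varepsilon_0)$. Now apply Lemma 5 with $u_n=e/\|e\|$ and $t_n=\|e\|$. For all $\rho,\delta>0$ we obtain $c_\rho,c_\delta>0$ such that

$$\|J^\top e\|\ge c_\rho\|e\|\quad\text{if }\rho/2\le\operatorname{dist}\le\rho_0\text{ and }\|e\|\le2\varepsilon,\tag{8}$$

$$\|J^\top e\|\ge c_\delta\|e\|\quad\text{if }\operatorname{dist}\le\rho_0\text{ and }\Phi\le\Phi^\circ-\delta .\tag{9}$$

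### B.2 Proof of Theorem 2

**Part (a).** Near $\theta^\dagger$, the Hessian is positive definite on the normal space of $P$. So $\Phi-\Phi^\circ$ and $\|\nabla\Phi\|^2$ are both comparable to $\operatorname{dist}^2$.

While GD stays in this neighborhood, $\Phi-\Phi^\circ$ contracts by a factor $1-c\tau$ per step, and the total path length is $O(\sqrt{\Phi(\theta^0)-\Phi^\circ})$. For small $U$, the iterates therefore never leave the neighborhood, and $\Phi(\theta^t)\to\Phi^\circ$.

**Part (b).** The order in which the constants are chosen matters. Put $\beta=\min_{j\in \mathcal I'}s_j(\theta^\dagger)\in(0,A/2)$ and

$$h=\varepsilon^2\sum_k\frac{p_k}{N_k^2}\,\big\|X_k^\top\big(\sigma'(X_kw_1^\circ)\circ\nu_k\big)\big\|^2 .$$

Assumptions 2 and 3 give $h>0$. On $P$ we have

$$\Psi=\text{const}+h\sum_{j\in \mathcal I}a_j^2 .\tag{10}$$

Let $\mathcal K$ be the compact convex set $\{\operatorname{dist}\le1,\ \min_js_j\ge0,\ s\le3A\}$, and let $H=1+\max_{\mathcal K}\|\nabla^2\Phi\|$. Define

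$$C_1=\frac{32A}{h\beta},\qquad C_2=\frac{8(DHC_1+1)}\mu,\qquad S=4Ae^{hC_2},\qquad T_i=\lceil C_i/\tau^2\rceil\quad(i=1,2).$$

We then choose, in this order and each small enough, a radius $\rho\le\rho_0/2$, a loss margin $\delta<\Phi^\circ$, the ball $U$, and $\tau_0$. The relevant tube is

$$\mathcal T=\{\operatorname{dist}\le\rho,\ \ \min_{j\in \mathcal I'}s_j\ge\beta/2,\ \ s\le S\}.$$

On $U$ we require $\operatorname{dist}<\rho/2$, $|\Phi-\Phi^\circ|<\delta$, and $|s_j-s_j(\theta^\dagger)|\le\beta/(8\ell)$ for all $j\in\mathcal I'$. In Steps 1–3, the constants $C$ and $O(\cdot)$ may depend on $S$, but not on $\rho$ or $\delta$.

**Step 1: the motion along the plateau.** The vector $\nabla s_j$ is tangent to $P$, so (10) gives $\langle\nabla s_j,\nabla\Psi\rangle=2hs_j+O(\rho)$ on $\mathcal T$. Use (1), together with $\kappa\in[1/4,1/2]$ and $s_j\ge\beta/2$. For $\theta\in\mathcal T$ and $j\in \mathcal I'$ we obtain

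$$s_j(G(\theta))=(1+\lambda_j\tau^2)\,s_j(\theta)+\iota_j,\qquad\lambda_j\in[h/8,h],\tag{11}$$

where

$$\iota_j=\frac\tau{N\ell}\sum_{i\in \mathcal I}\big(\varphi_e(w_i)-\varphi_e(w_j)\big).$$

On $\mathcal T$ we have $e=\varepsilon\nu+O(\rho)$. So $\varepsilon/2\le\|e\|\le2\varepsilon$, and $\varphi_e$ is uniformly strongly convex near $w_1^\circ$. For all $i,j\in\mathcal I$ this gives

$$\varphi_e(w_i)-\varphi_e(w_j)\ge-C\|\nabla\varphi_e(w_j)\|^2 .$$

Also $\nabla_{w_j}\Phi=a_j\nabla\varphi_e(w_j)/N$. On $\mathcal T$ we have $a_j\ge A/(2\ell)$ for $j\in \mathcal I'$, and $a_1\le-A/4$ when $s\ge A$. Therefore

$$\iota_j\ge-C\tau\|\nabla\Phi\|^2\ \text{ on }\mathcal T,\qquad|\iota_j|\le C\tau\|\nabla\Phi\|^2\ \text{ on }\mathcal T\cap\{s\ge A\}.\tag{12}$$

**Step 2: the orbit stays in the tube until the loss drops.** Let $t_*$ be the first round with $\Phi\le\Phi^\circ-\delta$, and let $t_1$ be the first round with $s\ge2A$. Put $\bar t=\min(t_*,\,t_1+T_2,\,T_1+T_2)$. We show by induction that $\theta^t\in\mathcal T$ for all $t\le\bar t$.

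Assume this for the rounds before $t$. Then $\Phi(\theta^t)\ge\Phi^\circ-\delta-O(\tau)$. Summing (3) over at most $T_1+T_2$ rounds gives

$$\sum_{n<t}\tau\|\nabla\Phi(\theta^n)\|^2\le\tfrac43\big(2\delta+O(\tau)\big)\le3\delta .\tag{13}$$

Suppose $\operatorname{dist}(\theta^t)>\rho$. Steps have length $O(\tau)$, so those that start in the shell $\rho/2\le\operatorname{dist}\le\rho$ have total length at least $\rho/3$. In that shell, (8) gives $\|\nabla\Phi\|\ge c_\rho\varepsilon/(2N)$. By the first bound in (4), the left side of (13) is then at least $c_\rho\varepsilon\rho/(12N)$. This is impossible for small $\delta$.

Take $\delta$ so small that $3C\delta\le\beta/(8\ell)$, with $C$ from (12). Then (11)–(13) give $s_j(\theta^t)\ge3\beta/4$ and, for all $n\le t$,

$$s(\theta^t)\ge s(\theta^n)+(t-n)\tau^2h\beta/16-\beta/8 .\tag{14}$$

In particular, $s\ge A$ from round $t_1$ onward.

It remains to bound $s$ from above. Up to round $t_1$ we have $s\le2A+O(\tau)$. After it, the two-sided bound in (12) gives

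$$s(\theta^t)\le(1+h\tau^2)^{T_2}\big(2A+O(\tau)+\beta/8\big)\le S .$$

This closes the induction.

Call $\theta^0$ *good* if $\bar t=t_*$. If $\theta^0$ is not good, then (14) forces $t_1\le T_1$. In that case $\theta^{t_1}$ belongs to the compact set

$$\mathcal E=\{\theta:\ G^n(\theta)\in\mathcal T\cap\{s\ge A\}\text{ for }0\le n\le T_2\}.$$

**Step 3: few starting points are not good.** For $\theta\in\mathcal T\cap\{s\ge A\}$, let $\Pi(\theta)$ be the projection onto the negative eigenspace of $\nabla^2\Phi(\pi(\theta))$. By Lemma 4, $\Pi$ has rank $d$ and is Lipschitz. It annihilates the tangent space of $P$.

For $\theta,\theta'\in\mathcal E$, put $\omega_n=G^n(\theta')-G^n(\theta)$ and

$$\omega_n^-=\|\Pi(G^n(\theta))\,\omega_n\|,\qquad\omega_n^+=\|(I-\Pi(G^n(\theta)))\,\omega_n\| .$$

Both orbits are within $\rho$ of $P$, so $\omega_n^-\le2\rho$.

Suppose $n<T_2$ and $\omega_n^+\le\omega_n^-$. Then $\|\omega_n\|\le3\rho$, and (1) gives

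$$\omega_{n+1}=\big(I-\tau\nabla^2\Phi(\pi(G^n(\theta)))\big)\omega_n+O\big(\tau(\rho+\tau)\|\omega_n\|\big).$$

Since $\nabla\Phi=O(\rho)$ on $\mathcal T$, the projection $\Pi$ changes by $O(\tau(\rho+\tau))$ in one round. For small $\rho$ and $\tau$ we conclude that

$$\omega_{n+1}^-\ge(1+\tau\mu/2)\,\omega_n^-\ge\omega_{n+1}^+ .$$

By induction, $\omega_0^+\le\omega_0^-$ implies

$$\|\theta'-\theta\|\le3\rho\,(1+\tau\mu/2)^{-T_2}\le3\rho\,e^{-\mu C_2/(4\tau)} .\tag{15}$$

Split $\mathcal E$ into $O(1)$ measurable pieces, on each of which $\Pi$ varies by at most $1/2$ in norm. In each piece, pick one point and a unit vector in the range of $\Pi$ at that point. Any two points of the piece that differ by a multiple of this vector satisfy $\omega_0^+\le\omega_0^-$, and hence (15). By Fubini's theorem,

$$\operatorname{vol}(\mathcal E)\le Ce^{-\mu C_2/(4\tau)} .$$

Up to round $t_1$ the orbit lies in $\mathcal K$, where $\|DG-I\|\le H\tau$. Since $\mathcal K$ is convex, $G$ is injective on it, and $|\det DG|\ge e^{-2DH\tau}$ there. Change variables and sum over the possible values of $t_1$. The starting points that are not good have volume at most

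$$(T_1+1)\,e^{2DH\tau T_1}\operatorname{vol}(\mathcal E)\le C\tau^{-2}e^{-2/\tau},$$

by the choice of $C_2$. For small $\tau$ this is at most $e^{-1/\tau}\operatorname{vol}(U)$.

**Step 4: good points converge to zero loss.** For a good point, $t_*\le T_1+T_2$, $\theta^{t_*}\in\mathcal T$, and $\Phi(\theta^{t_*})\le\Phi^\circ-\delta$. In particular $\|e\|\le\varepsilon$ at round $t_*$.

Work on the compact set of points within distance $4\varepsilon/c_\delta+1$ of $\mathcal T$. As long as the orbit stays in this set with $\operatorname{dist}\le\rho_0$, (9) and (4) show that $\Phi$ contracts by a factor $1-c_\delta^2\tau/N$ per round. If $e=0$, the orbit has stopped. Otherwise (4) also gives

$$\|e(\theta^t)\|-\|e(\theta^{t+1})\|\ge\frac{N\tau\|\nabla\Phi\|^2}{2\|e\|}\ge\frac{\|J^\top e\|}{4\|e\|}\,\|\theta^{t+1}-\theta^t\| .\tag{16}$$

So the total path length is at most $4\varepsilon/c_\delta$, and the orbit cannot leave the compact set.

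It cannot reach $\operatorname{dist}>\rho_0$ either. That would require steps of total length at least $\rho_0/3$ starting in the shell $\rho_0/2\le\operatorname{dist}\le\rho_0$. There $\|f-f^\circ\|\le2\varepsilon\le c_0$, so (7) and (16) would decrease $\|e\|$ by at least $c_0\rho_0/12>\varepsilon$.

The contraction therefore holds for all $t\ge t_*$, and the orbit has finite length. This proves (b). ∎

### B.3 Proof of Proposition 2

Take $d=1$ and $N$ clients, where client $i$ holds the single input $x_i=2^i$. Let $x=(x_i)_i$, let $\nu$ be a unit vector orthogonal to $x$, and put $q=N-1$. Set $b_1=0$, and let $b_2,\dots,b_q$ be a basis of $\{x,\nu\}^\perp$.

The numbers $3^jx_i$, for $0\le j\le q$ and $i\in[N]$, are distinct and nonzero. By Hermite interpolation there is a function $\chi(z)=Q(z)e^{-z^2}$, with $Q$ a polynomial, such that

$$\chi(0)=0,\qquad\chi(x_i)=0,\qquad\chi'(x_i)=\nu_i/x_i,$$

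$$\chi(3^jx_i)=(b_j)_i,\qquad\chi'(3^jx_i)=0,\qquad\chi''(3^jx_i)=\nu_i\qquad(1\le j\le q).$$

Put $\sigma(z)=z/2+\alpha\chi(z)$. For small $\alpha>0$, this activation has the stated properties.

Let $\theta^\circ$ have $a_j^\circ=1$ and $w_j^\circ=3^j$. The vectors $\psi(3^j)=3^jx/2+\alpha b_j$ form a basis of $\nu^\perp$. Moreover,

$$\psi'(3^j)=x/2\in\nu^\perp,\qquad\varphi_\nu''(3^j)=\alpha\sum_i\nu_i^2x_i^2>0 .$$

So $\theta^\circ$ is a fold of width $N-1$. Taking $y=f^\circ-\varepsilon\nu$ with $\varepsilon$ small proves (b).

For (a), replace the first neuron $(a,w)=(1,3)$ by $(3,1)$. The output is still $f^\circ$. The Jacobian now has rank $N$, because $\psi'(1)=x/2+\alpha\nu$. So every label vector near $f^\circ$ can be fitted exactly at width $N-1$.

On the other hand, $\nabla^2\Phi(\theta^\circ)\succ0$ by (6). By (1), on a small ball around $\theta^\circ$ we have $\|DG\|\le1-c\tau$, and $\|G(\theta^\circ)-\theta^\circ\|=O(\tau^2)$. For small $\tau$, the map $G$ is therefore a contraction of this ball into itself. Its fixed point attracts the whole ball and has loss $\Phi^\circ+O(\tau^2)>0$. ∎
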